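# The Exact Trade-off between Error and Stability for Online Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stable an accurate online least-squares oracle can be. Stability is measured by $\beta$, the sum of squared sup-norm distances between consecutive outputs, a parameter introduced by Levy, Erez, Cohen and Mansour for contextual bandits with delayed feedback. For noiseless labels, all function classes share one trade-off curve. If $\Lambda$ is the minimax cumulative square loss of the class, the optimal $\beta$ at cumulative error $R>\Lambda$ is exactly $(\sqrt R-\sqrt{R-\Lambda})^2$. The upper bound is a black-box transformation that gives an arbitrary online learner a step size.

Our main result is that label noise leaves the asymptotic form of this curve unchanged. For every finite class, and every infinite class with suitably summable sequential fat-shattering dimensions, the optimal stability is $(1+o(1))\bar\Lambda^2/(4R)$ whenever $R$ is far above the minimax error and far below the horizon. Here $\bar\Lambda$ is a finite-precision version of $\Lambda$. We also determine the finite-horizon trade-off, up to constants, for Littlestone classes, linear classes, and Lipschitz classes in dimension at least three.

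## 1 Introduction

An online regression oracle learns an unknown function $f_\star$ from a class $\mathcal F$. In each of $T$ rounds it publishes a function $\hat f_t$, an adversary picks a point $z_t$, and a noisy value of $f_\star(z_t)$ is revealed. The oracle is judged by its expected cumulative squared error $R$. Such oracles are a standard way for contextual bandit algorithms to access a general function class [7].

In applications, the function in use is often out of date. A recommendation service, for example, acts on a model that has not yet seen the latest responses. An old output remains useful if the outputs change slowly. Levy, Erez, Cohen and Mansour [13] quantify this by a *stability parameter* $\beta$, an upper bound on
$$\mathbb E\sum_{t=1}^T\|\hat f_{t+1}-\hat f_t\|_\infty^2 .$$
For $K$-armed contextual bandits with first-in-first-out (FIFO) delays of maximum $d_{\max}$ and sum $D$, their algorithm DA-FA has expected regret
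$$O\big(d_{\max}+\sqrt{KTR}+\sqrt{d_{\max}D\beta}\big) \tag{1}$$
[13, Theorem 4.6 and its proof].

They establish stability for one oracle, Hedge over a finite class. With step size $\eta\le 1/18$, their analysis gives $R=2\ln|\mathcal F|/\eta$ and $\beta=36\eta\ln|\mathcal F|$. Error can thus be exchanged for stability along the curve $R\beta=72\ln^2|\mathcal F|$. This suggests a question about the class itself: *which pairs $(R,\beta)$ can an oracle for $\mathcal F$ attain?*

We show that the answer is governed by the difficulty of learning $\mathcal F$ with no noise and no stability requirement.

**Summary of main contributions.**

(1) For noiseless labels we find the exact trade-off for every class (Theorem 3.2):
$$\beta=\big(\sqrt R-\sqrt{R-\Lambda}\big)^2,$$
where $\Lambda$ is the minimax cumulative square loss. More generally, a convex charge on sup-norm movement is exactly equivalent to a change of loss function (Theorem 3.3).

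(2) For noisy labels we prove that the optimal product $R\beta$ tends to $\bar\Lambda^2/4$ in the range $R_T^\star\ll R\ll T$, where $R_T^\star$ is the minimax error (Theorem 4.2). The theorem covers every finite class and many infinite ones. For finite classes the limit is at most $\frac1{16}\ln^2|\mathcal F|$, and it need not grow with $|\mathcal F|$. For indicators of single points it is at most $1/4$.

(3) For three families we determine the finite-horizon trade-off up to constants (Corollary 4.6):

- Two-valued classes with gap $\gamma$ and Littlestone dimension $N$ have $R\beta=\Theta(\gamma^4N^2)$.
- Linear classes have $R\beta=\Theta(1)$ in every dimension, including infinite dimension.
- Lipschitz functions on $[0,1]^p$ with $p\ge3$ have $\beta=\Theta(T^{p-2}/R^{p-1})$.

### 1.1 Additional related work

**Realizable online learning.** Littlestone [14] observed that a mistake-bounded classifier can be made conservative, so that it changes only after a mistake. Lemma 3.1 is a real-valued counterpart, in which the change is proportional to the error. For linear functions, the upper bound in Theorem 3.2 is the classical analysis of the Widrow–Hoff rule [4]. We obtain the same bound for every class. Attias et al. [1] characterize $\Lambda$ up to a constant by a tree dimension, and Doron-Arad, Mehalel and Mossel [6] bound it by an entropy integral. These results do not control movement.

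**Movement costs and delays.** Online convex optimization has a large literature on movement costs (e.g., [8, 9]) and on controlling delay through drift (e.g., [16]). The constant $(1+\sqrt{1+4\lambda})/2$ in Section 3 also appears as an optimal competitive ratio in [8], where the learner sees each cost before moving a Euclidean parameter. Our learner moves a whole function, and the class need not be convex. Running several copies of a learner is a standard response to delays [10, 18].

**Tools.** Appendix B uses the fat-shattering version of the standard optimal algorithm [15], weighted branching over version spaces [2, 3], and the interval-intersection form of Lepski's method [12].

## 2 Problem Setup

**Learners.** Let $\mathcal Z$ be a set, such as a set of context–action pairs, and let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ contain at least two functions. A *learner* $A$ maps each finite sequence $S=((z_t,u_t))_{t\le n}$ in $\mathcal Z\times[0,1]$ to a function $A(S):\mathcal Z\to[0,1]$. As in [13], this function need not belong to $\mathcal F$. Measurability is assumed wherever expectations are taken. Write
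$$L_A(S)=\sum_t\big(A(S_{<t})(z_t)-u_t\big)^2,\qquad L_f(S)=\sum_t\big(f(z_t)-u_t\big)^2 .$$
When an absolute error $e$ is charged $v(e)$ instead of $e^2$, we write $L_A^v(S)$. The sequence $S$ is *$\rho$-realizable* if some $f\in\mathcal F$ has $|f(z_t)-u_t|\le\rho$ for all $t$. It is *realizable* if this holds with $\rho=0$.

**Oracles.** An *environment* fixes $f_\star\in\mathcal F$. In round $t$ it chooses $z_t$, using the past and its own randomness. It then draws a label $y_t\in[0,1]$ with conditional mean $f_\star(z_t)$. An *oracle* is a learner run on these examples, and $\hat f_t$ is its output before round $t$. It *attains* $(R,\beta)$ over $T$ rounds if, in every environment,
$$\mathbb E\sum_{t=1}^T\big(\hat f_t(z_t)-f_\star(z_t)\big)^2\le R,\qquad \mathbb E\sum_{t=1}^T\|\hat f_{t+1}-\hat f_t\|_\infty^2\le\beta .$$
Randomization does not help: by Jensen's inequality, averaging an oracle over its random seed preserves both guarantees.

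**Learning objective.** Let $R_T^\star$ be the infimum of attainable errors. We wish to determine
$$\beta_T(R)=\inf\{\beta:\ (R,\beta)\text{ is attainable over }T\text{ rounds}\}.$$

**Noiseless complexity.** Let $\Lambda=\inf_A\sup_S L_A(S)$, where $S$ ranges over realizable sequences of any length. Define $\Lambda_n^\rho$ in the same way using $\rho$-realizable sequences of length at most $n$, and put
$$\bar\Lambda_n=\lim_{\rho\downarrow0}\Lambda_n^\rho,\qquad \bar\Lambda=\sup_n\bar\Lambda_n .$$
Thus $\bar\Lambda$ is the minimax loss when labels have arbitrarily high but finite precision. The definitions give $\bar\Lambda_n\ge\Lambda_n^0$ and $R_T^\star\ge\Lambda_T^0\ge\Lambda_1^0>0$.

If the class takes only finitely many values, then $\bar\Lambda=\Lambda$. Indeed, for small $\rho$ the exact labels can be decoded, so $\bar\Lambda_n=\Lambda_n^0$. A pointwise limit point of optimal $n$-round learners shows that $\sup_n\Lambda_n^0=\Lambda$.

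## 3 Warmup: Noiseless Labels

We first consider realizable sequences with no bound on their length. A learner with small loss may still change drastically after a tiny error. Our task is to slow it down at all points simultaneously.

### 3.1 Algorithm: A Step Size for an Arbitrary Learner

Algorithm 1 stores runs of a base learner on several subsequences of the data. It appends each new example to the run whose total loss thereby becomes *largest*. It then moves a limited distance toward that run's new output. The purpose is to build one subsequence on which the base learner's loss pays for all of ours.

> **Algorithm 1.**
>
> **Inputs:** a learner $A$, a convex nondecreasing $v:[0,1]\to[0,\infty)$ with $v(0)=0$, and a step rule $s(e)\in[0,e]$.
>
> Initialize $S_1=\emptyset$, $c_1=0$ and $g_1=h_1=A(\emptyset)$. For $t=1,2,\dots$:
>
> 1. Output $g_t$ and receive $(z_t,u_t)$. Set $e_t=|g_t(z_t)-u_t|$ and $s_t=s(e_t)$.
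> 2. Choose $i\le t$ maximizing $c_i+v(|h_i(z_t)-u_t|)$, and let $c_{t+1}$ be the maximum.
> 3. Let $S_{t+1}$ be $S_i$ followed by $(z_t,u_t)$, and set $h_{t+1}=A(S_{t+1})$.
> 4. For each $z$, let $g_{t+1}(z)$ be the point of $[g_t(z)-s_t,\,g_t(z)+s_t]$ nearest to $h_{t+1}(z)$.

**Lemma 3.1 (Step-size lemma).** *On every sequence $S$, Algorithm 1 satisfies $\|g_{t+1}-g_t\|_\infty\le s_t$ and*
$$\sum_t\big[v(e_t)-v(e_t-s_t)\big]\le\max_{S'\subseteq S}L_A^v(S'),$$
*where $S'$ ranges over subsequences. In particular, for $v(e)=e^2$ and $s(e)=\theta e$ with $\theta\in(0,1]$,*
$$\|g_{t+1}-g_t\|_\infty\le\theta e_t,\qquad \sum_te_t^2\le\frac{\max_{S'\subseteq S}L_A(S')}{\theta(2-\theta)} . \tag{2}$$

Subsequences of a realizable sequence are realizable, so (2) converts any loss bound into a bound on both error and stability. The conversion is optimal for every class.

**Theorem 3.2.** *Let $\Lambda<R<\infty$. The infimum of those $\beta$ for which some learner has error at most $R$ and stability at most $\beta$ on every realizable sequence is*
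$$\big(\sqrt R-\sqrt{R-\Lambda}\big)^2 .$$

**General costs.** The matching lower bound follows from a more general identity. Let $\phi,\psi:[0,1]\to[0,\infty)$ be continuous and convex, with $\phi(0)=\psi(0)=0$ and $\phi>0$ on $(0,1]$. Define
$$v(e)=\min_{e=e_1\ge e_2\ge\dots\ge0}\ \sum_{k\ge1}\big[\phi(e_k)+\psi(e_k-e_{k+1})\big]. \tag{3}$$
This is the cost of correcting an error $e$ at a single point that is queried forever.

**Theorem 3.3.** *For every class, with $g_t=A(S_{<t})$ and suprema over realizable sequences,*
$$\inf_A\sup_S\sum_t\Big[\phi\big(|g_t(z_t)-u_t|\big)+\psi\big(\|g_{t+1}-g_t\|_\infty\big)\Big]=\inf_A\sup_S L_A^v(S).$$

For example, the minimax value of error plus $\lambda$ times stability is $\frac12(1+\sqrt{1+4\lambda})\,\Lambda$. The proofs for this section are in Appendix A.

## 4 Noisy Labels

We now return to general environments. For $V\subseteq\mathcal F$, the *sequential fat-shattering dimension* $\mathrm{fat}_\delta(V)$ is the largest depth of a complete binary tree with the following property. Each internal node carries a pair $(z,r)\in\mathcal Z\times\mathbb R$. For each root-to-leaf path, some $f\in V$ has $f(z)\le r$ at every left turn and $f(z)\ge r+\delta$ at every right turn. We set $\mathrm{fat}_\delta(\emptyset)=-1$ and $N_j=\mathrm{fat}_{2^{-j}}(\mathcal F)$.

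**Assumption 4.1.** $\sum_{j\ge1}4^{-j}N_j<\infty$.

This holds for every finite class, since $N_j\le\log_2|\mathcal F|$. It also holds whenever $\mathrm{fat}_\delta(\mathcal F)=O(\delta^{-p})$ with $p<2$.

We need learners that tolerate inexact labels. For $c\ge1$, $a>0$ and $b\ge0$, call $A$ *$(c,a,b)$-robust* for horizon $T$ if
$$L_A(S)\le c\,L_f(S)+a+b|S|\qquad\text{for all }f\in\mathcal F\text{ and all }S\text{ with }|S|\le T .$$
A learner with worst-case square-loss regret $a$ is $(1,a,0)$-robust. For a finite class, Vovk's aggregating algorithm has regret $\frac12\ln|\mathcal F|$ [17], so this quantity bounds both $R_T^\star$ and $\bar\Lambda$. Allowing $c>1$ can make $a$ much smaller than the minimax regret.

### 4.1 Algorithm: Following an Oracle Slowly

Algorithm 2 uses an arbitrary, possibly unstable, oracle to remove the noise. That oracle's predictions serve as labels for $m$ copies of Algorithm 1.

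> **Algorithm 2.**
>
> **Inputs:** an oracle $\mathcal O$, a learner $A$, an integer $m\ge1$, and $\theta\in(0,1]$.
>
> Start $m$ copies of Algorithm 1 with base learner $A$, $v(e)=e^2$ and $s(e)=\theta e$. For $t=1,\dots,T$:
>
> 1. Output the average $\hat f_t$ of the copies' outputs.
> 2. Receive $(z_t,y_t)$. Let $u_t$ be the current prediction of $\mathcal O$ at $z_t$.
> 3. Give $(z_t,u_t)$ to one copy whose prediction at $z_t$ is farthest from $u_t$.
> 4. Give $(z_t,y_t)$ to $\mathcal O$.

With suitable inputs, this algorithm is asymptotically optimal, including the constant.

**Theorem 4.2.** *Under Assumption 4.1, $0<\bar\Lambda<\infty$. Moreover, for every sequence $(R_T)$ with $R_T/R_T^\star\to\infty$ and $R_T/T\to0$,*
$$\lim_{T\to\infty}R_T\,\beta_T(R_T)=\frac{\bar\Lambda^2}{4}.$$

Such sequences exist, because finite fat-shattering dimensions imply sublinear regret [15] and hence $R_T^\star=o(T)$. For a finite class, the conditions are simply $R_T\to\infty$ and $R_T=o(T)$.

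**Why two parameters are used.** A small $\theta$ gives the constant $1/4$, but it multiplies the contribution of the oracle's error by about $1/\theta$. Increasing $m$ slows the output without that effect, because each label goes to only one copy. We therefore let $m\to\infty$ first and $\theta\to0$ afterwards.

**Computational efficiency.** Each round updates $\mathcal O$ once, and duplicates and updates one stored state of $A$. Evaluating $\hat f_t$ at a point takes $O(t+m)$ evaluations of stored states. The overhead is therefore polynomial in $T$ and $m$. The general base learner of Lemma 4.4 below need not be efficient.

### 4.2 Analysis

Theorem 4.2 follows from three lemmas. The first is a finite-horizon guarantee for Algorithm 2.

**Lemma 4.3 (Error and stability).** *Suppose $\mathcal O$ has error at most $R_0$ and $A$ is $(c,a,b)$-robust. Then Algorithm 2 attains*
$$R=\big(\sqrt W+\sqrt{R_0}\big)^2,\qquad \beta=\frac{\theta^2W}{m^2},\qquad\text{where }W=\frac{cR_0+ma+bT}{\theta(2-\theta)} .$$
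*Consequently,*
$$\beta_T(R)\le\frac{64a^2}{R}\qquad\text{whenever }R\ge8(cR_0+a+bT). \tag{4}$$

*Proof.* Let $e_t$ be the distance from $u_t$ to the prediction of the copy chosen in round $t$. The choice of copy gives $|\hat f_t(z_t)-u_t|\le e_t$. Only that copy moves, so $\|\hat f_{t+1}-\hat f_t\|_\infty\le\theta e_t/m$.

Let $S^{(i)}$ be the sequence given to copy $i$. On each of its subsequences, $A$ has loss at most $cL_{f_\star}(S^{(i)})+a+b|S^{(i)}|$. Summing (2) over the copies gives
$$\theta(2-\theta)\sum_te_t^2\le c\sum_t\big(u_t-f_\star(z_t)\big)^2+ma+bT .$$
Thus $\mathbb E\sum_te_t^2\le W$, which proves the stability bound. The error bound follows from Minkowski's inequality, since $|\hat f_t(z_t)-f_\star(z_t)|\le e_t+|u_t-f_\star(z_t)|$.

For (4), take $\theta=1$ and $m=\lfloor R/(8a)\rfloor\ge R/(16a)$. Then $R_0\le W\le R/4$. The error is at most $4W\le R$, and $W/m^2\le64a^2/R$. ∎

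The second lemma, proved in Appendix B, shows that robustness can be obtained with an additive term arbitrarily close to $\bar\Lambda$.

**Lemma 4.4 (Robust base learner).** *Under Assumption 4.1, $0<\bar\Lambda<\infty$. For every $a>\bar\Lambda$ there is a $c$, independent of $T$, such that a $(c,a,0)$-robust learner exists for every horizon $T$.*

The third lemma, proved in Appendix C, holds for every class.

**Lemma 4.5 (Lower bound).** *If $(R,\beta)$ is attainable over $T$ rounds and $1\le n\le T$, then*
$$2\sqrt{R\beta}\ge\bar\Lambda_n-\frac{R}{\lfloor T/n\rfloor}.$$

*Proof of Theorem 4.2.* For fixed $n$, Lemma 4.5 and $R_T=o(T)$ give $\liminf 2\sqrt{R_T\beta_T(R_T)}\ge\bar\Lambda_n$. Taking the supremum over $n$ proves the lower bound.

For the upper bound, fix $a>\bar\Lambda$ and $\theta\in(0,1)$. Run Algorithm 2 with the learner of Lemma 4.4, an oracle of error $R_0=2R_T^\star$, and
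$$m=\big\lfloor(1-\theta)\theta(2-\theta)R_T/a\big\rfloor .$$
Since $R_T^\star\ge\Lambda_1^0>0$, we have $R_T\to\infty$ and $m\to\infty$. Also $R_0=o(R_T)$, so $W=(1-\theta+o(1))R_T$. By Lemma 4.3, the error is eventually at most $R_T$, and
$$\limsup R_T\beta_T(R_T)\le\lim\frac{R_T\,\theta^2W}{m^2}=\frac{a^2}{(1-\theta)(2-\theta)^2}.$$
Let $\theta\downarrow0$ and $a\downarrow\bar\Lambda$. ∎

### 4.3 Finite-horizon trade-offs for specific classes

Inequality (4) and Lemma 4.5 require neither a limit nor Assumption 4.1. They match up to constants in the following cases, which are proved in Appendix B.

**Corollary 4.6.** *There are an absolute constant $C$ and constants $C_p$ such that the following hold.*

*(a) Let $\mathcal F\subseteq\{\alpha,\alpha+\gamma\}^{\mathcal Z}$ have Littlestone dimension $N$. For $CR_T^\star\le R\le\gamma^2T/16$,*
$$\beta_T(R)=\Theta(\gamma^4N^2/R).$$

*(b) Let $\mathcal Z$ be the unit ball of a nonzero Hilbert space, and let $\mathcal F=\{z\mapsto(1+\langle w,z\rangle)/2:\|w\|\le1\}$. For $CR_T^\star\le R\le T/8$,*
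$$\beta_T(R)=\Theta(1/R).$$
*The conclusion of Theorem 4.2 holds in every dimension, with limit $1/64$.*

*(c) Let $\mathcal F$ be the class of $1$-Lipschitz functions $[0,1]^p\to[0,1]$, where $p\ge3$. For $C_pT^{p/(p+2)}\le R\le T/C_p$,*
$$\beta_T(R)=\Theta_p\big(T^{p-2}/R^{p-1}\big).$$

At the classical nonparametric rate $R=C_pT^{p/(p+2)}$, part (c) gives $\beta_T(R)=\Theta_p(T^{(p-4)/(p+2)})$. The optimal stability therefore vanishes for $p=3$, stays of constant order for $p=4$, and diverges for $p\ge5$.

**Delayed contextual bandits.** Fix a FIFO delay sequence, an oracle of error $R_0$, and a $(c,a,0)$-robust learner. Apply (4) with $R=8(cR_0+a)+a\sqrt{d_{\max}D/(KT)}$ and substitute in (1). This shows that DA-FA, with Algorithm 2 as its oracle, has expected regret
$$O\Big(d_{\max}+\sqrt{KT(cR_0+a)}+\sqrt a\,(KTd_{\max}D)^{1/4}\Big).$$
For the linear class in dimension $p$, we may take $R_0=O(p\log T)$ [5, 17] and $a,c=O(1)$. With a fixed delay $d$, the regret is then $O(\sqrt{KTp\log T}+K^{1/4}\sqrt{dT})$, in polynomial time and with a dimension-free delay term. We do not claim that this bandit bound is minimax optimal.

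## 5 Conclusions and Discussion

Without noise, the trade-off between error and stability depends on the class only through $\Lambda$. With noise, and under Assumption 4.1, the minimax error determines where the curve begins, while $\bar\Lambda$ determines its asymptotics.

Several questions remain. We have not determined the sharp constant when $R$ is a bounded multiple of $R_T^\star$, or the weakest condition under which Theorem 4.2 holds. Our outputs may also leave the convex hull of $\mathcal F$, and the trade-off for oracles confined to that hull is open.

## A Proofs for Section 3

*Proof of Lemma 3.1.* The movement bound is immediate. The value $g_{t+1}(z)$ lies between $g_t(z)$ and $h_{t+1}(z)$, so it belongs to $[0,1]$. By construction, each $S_i$ is a subsequence of $S$ and $c_i=L_A^v(S_i)$.

Let $P_t=\sum_{r<t}[v(e_r)-v(e_r-s_r)]$. We prove by induction that
$$\max_{i\le t}\big\{c_i+v(|h_i(z)-u|)\big\}\ \ge\ P_t+v(|g_t(z)-u|)\qquad\text{for all }z\in\mathcal Z,\ u\in[0,1]. \tag{5}$$
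For $t=1$ this is an equality. Assume it holds for $t$. Applying it at $(z_t,u_t)$ gives
$$c_{t+1}\ge P_t+v(e_t)=P_{t+1}+v(e_t-s_t). \tag{6}$$
Fix $(z,u)$, and put $x=|g_{t+1}(z)-u|$ and $x_h=|h_{t+1}(z)-u|$.

*Case 1: $x\le\max\{x_h,\ e_t-s_t\}$.* The function $v$ is nonnegative and nondecreasing, so (6) gives
$$c_{t+1}+v(x_h)\ge P_{t+1}+v(e_t-s_t)+v(x_h)\ge P_{t+1}+v(x).$$

*Case 2: $x>x_h$ and $x>e_t-s_t$.* Then $g_{t+1}(z)\ne h_{t+1}(z)$, so a full step was taken at $z$. By symmetry, suppose $g_{t+1}(z)=g_t(z)+s_t<h_{t+1}(z)$. Since $u$ is strictly closer to $h_{t+1}(z)$ than to $g_{t+1}(z)$, we have $u>g_{t+1}(z)$. Hence $|g_t(z)-u|=x+s_t$. Convexity and $x>e_t-s_t$ give
$$v(x+s_t)-v(x)\ge v(e_t)-v(e_t-s_t).$$
By (5), the maximum over $i\le t$ is therefore already at least $P_t+v(x+s_t)\ge P_{t+1}+v(x)$.

This proves (5) for $t+1$. Finally, for $n=|S|$, inequality (6) gives $P_{n+1}\le c_{n+1}=L_A^v(S_{n+1})$. ∎

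*Proof of Theorem 3.3.* The objective in (3) is convex and lower semicontinuous on the compact convex set of nonincreasing sequences in $[0,1]^{\mathbb N}$. Hence the minimum is attained and $v$ is convex. Taking $e_2=0$ shows that $0\le v\le\phi+\psi$. It follows that $v(0)=0$, that $v$ is continuous at $0$, and that $v$ is nondecreasing. Separating the first term of (3) gives
$$v(e)=\phi(e)+\min_{0\le s\le e}\{\psi(s)+v(e-s)\}. \tag{7}$$

For the inequality "$\le$", run Algorithm 1 on any learner $A$, with $s(e)$ a minimizer in (7). Round $t$ costs at most $\phi(e_t)+\psi(s_t)=v(e_t)-v(e_t-s_t)$. By Lemma 3.1, the total is at most the $v$-loss of $A$ on some realizable sequence.

For "$\ge$", let $B$ be a learner whose total cost is at most $H<\infty$ on all realizable sequences, and fix $\eta>0$. Define a learner $A$ that publishes the current output of $B$. On receiving its $i$-th example $(z_i,u_i)$, it gives this example to $B$ repeatedly, until the error $e$ of $B$ at $z_i$ satisfies $v(e)\le\eta2^{-i}$. On realizable input this terminates, since otherwise the errors stay bounded away from zero and the cost of $B$ diverges. On other inputs, define $A$ arbitrarily.

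Suppose one repetition changes the error from $e$ to $e'$, with sup-norm movement $\Delta\ge|e-e'|$. Then
$$v(e)-v(e')\le\phi(e)+\psi(\Delta).$$
This is trivial if $e'\ge e$, and follows from (7) otherwise. Telescoping within each example and summing over examples gives $L_A^v(S)\le H+\eta$. ∎

*Proof of Theorem 3.2.* Let $\theta=1-\sqrt{1-\Lambda/R}\in(0,1)$. Then $\Lambda=\theta(2-\theta)R$, and the claimed value is $\theta^2R$.

For the upper bound, take $\Lambda'\in(\Lambda,R)$ and a learner with loss at most $\Lambda'$ on realizable sequences. Apply (2) with step size $\theta'=1-\sqrt{1-\Lambda'/R}$. The error is at most $R$ and the stability is at most $\theta'^2R$. Let $\Lambda'\downarrow\Lambda$.

For the lower bound, take $\phi(e)=e^2$ and $\psi(e)=\lambda e^2$ with $\lambda=(1-\theta)/\theta^2$. The Cauchy–Schwarz inequality gives $e_k^2\le e_{k+1}^2/(1-\theta)+(e_k-e_{k+1})^2/\theta$. Equivalently,
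$$\frac{e_k^2-e_{k+1}^2}{\theta}\le e_k^2+\lambda(e_k-e_{k+1})^2,$$
with equality when $e_{k+1}=(1-\theta)e_k$. Every sequence of finite cost tends to zero, so telescoping gives $v(e)=e^2/\theta$. By Theorem 3.3, any learner with error $R$ and stability $\beta$ satisfies
$$R+\lambda\beta\ge\Lambda/\theta=(2-\theta)R .$$
This is $\beta\ge\theta^2R$. ∎

## B Proofs for Section 4

### B.1 Robust learners

We first build a learner at one scale, then combine scales, and finally sharpen the additive constant.

**Lemma B.1 (One scale).** *Let $N=\mathrm{fat}_\delta(\mathcal F)<\infty$, and call an error larger than $2\delta$ a mistake. There is a learner that, on every sequence and for every $f\in\mathcal F$, makes at most $5(N+Q)$ mistakes, where $Q$ counts the rounds with $|f(z_t)-u_t|>\delta$.*

*Proof.* Fix a nonempty $V\subseteq\mathcal F$ and a point $z$. Write $V_{\ge r}=\{f\in V:f(z)\ge r\}$, and define $V_{\le r}$ similarly. Put
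$$r^*=\sup\{r:\mathrm{fat}_\delta(V_{\ge r})=\mathrm{fat}_\delta(V)\},\qquad h=h_V(z)=\max\{0,\ r^*-\delta/2\}.$$
Both $V_{\ge h+\delta}$ and $V_{\le h-\delta}$ have smaller dimension than $V$. For the first, this holds because $h+\delta>r^*$. The second is empty if $h=0$. If $h>0$, then $h<r^*$, so $V_{\ge h}$ has full dimension. If $V_{\le h-\delta}$ also had full dimension, the root $(z,h-\delta)$ would give a deeper tree for $V$.

The learner keeps a weighted list of nonempty classes, initially $(\mathcal F,1)$. At $z$ it predicts a weighted median $\mu$ of the values $h_V(z)$. It updates only on mistakes. If $u>\mu+2\delta$, it replaces each entry $(V,w)$ having $h_V(z)\le\mu$ by the two entries
$$(V,w/4)\quad\text{and}\quad(V_{\ge\mu+\delta},w/4),$$
and discards empty classes. The case $u<\mu-2\delta$ is symmetric. At least half the weight is affected, so after $M$ mistakes the total weight is at most $(3/4)^M$.

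Follow an entry containing $f$. When it splits, pass to the restricted class if that class contains $f$, and to the unrestricted class otherwise. The first move lowers the dimension, so it occurs at most $N$ times. The second implies $|f(z)-u|>\delta$, so it occurs at most $Q$ times. Hence $4^{-N-Q}\le(3/4)^M$, which gives $M\le5(N+Q)$. ∎

**Lemma B.2 (Several scales).** *Let $0\le I\le J$ be integers with $N_j<\infty$ for $I<j\le J$. There is a learner whose predictions $q_t$ satisfy, for every $S$ and $f\in\mathcal F$,*
$$\sum_t\min\{(q_t-u_t)^2,4^{-I}\}\le320L_f(S)+320\sum_{j=I+1}^J4^{-j}N_j+16\cdot4^{-J}|S| .$$
*For $I=0$, the left side is the learner's square loss.*

*Proof.* The case $I=J$ is trivial. Otherwise, for each $I<j\le J$, run the learner of Lemma B.1 at scale $\delta_j=2^{-j}$. Let $B_j(z)$ be the closed interval of radius $2\delta_j$ around its prediction. Predict the smallest point $q$ of
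$$[0,1]\cap B_{I+1}(z)\cap\dots\cap B_l(z),$$
where $l\le J$ is the largest index for which this set is nonempty.

Consider an example $(z,u)$. If $u$ lies in all the intervals, make no update. In this case $|q-u|\le4\delta_J$.

Otherwise, let $j$ be the first index with $u\notin B_j(z)$. Give the example to learner $j$ alone, for which it is a mistake. If $j=I+1$, the truncated loss is at most $4^{-I}=4\delta_j^2$. If $j>I+1$, then $l\ge j-1$, so $q$ and $u$ both lie in $B_{j-1}(z)$ and $|q-u|\le8\delta_j$.

Let $M_j$ and $Q_j$ be the counts of Lemma B.1 for learner $j$. The total truncated loss is at most $64\sum_j\delta_j^2M_j+16\delta_J^2|S|$, and $M_j\le5(N_j+Q_j)$. The learners receive disjoint sets of rounds, so $\sum_j\delta_j^2Q_j\le L_f(S)$. ∎

*Proof of Lemma 4.4.* We have $\bar\Lambda\ge\Lambda_1^0>0$. Lemma B.2 with $I=0$ and $J\to\infty$ gives $\Lambda_n^\rho\le320n\rho^2+320\sum_j4^{-j}N_j$. Thus $\bar\Lambda<\infty$.

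Fix $\eta>0$ and choose $I$ with $320\sum_{j>I}4^{-j}N_j\le\eta$. Set
$$\tau=2^{-I},\qquad H=\bar\Lambda+\eta,\qquad n=\lfloor H/\tau^2\rfloor+1 .$$
Since $\bar\Lambda_n<H$, there are $\rho>0$ and a learner $A_0$ with loss at most $H$ on all $\rho$-realizable sequences of length at most $n$. None of these choices depends on $T$. We now describe the learner and bound its loss for a fixed $f\in\mathcal F$ and a sequence $S$ of length at most $T$.

*Large errors.* Let $\mu_t$ be the prediction of $A_0$. Give it the example of round $t$ only if $|\mu_t-u_t|>\tau$. Restart it whenever its loss on the examples given since the last restart exceeds $H$.

A completed run has at most $n$ examples, since $n\tau^2>H$, and its loss lies in $(H,H+1]$. It is therefore not $\rho$-realizable, so it contains a round with $|f(z_t)-u_t|>\rho$. There are thus at most $L_f(S)/\rho^2$ completed runs. Writing $x_t=|\mu_t-u_t|\,\mathbf 1[|\mu_t-u_t|>\tau]$, we obtain
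$$\sum_tx_t^2\le H+(H+1)L_f(S)/\rho^2 .$$

*Small errors.* Run the learner of Lemma B.2 on all rounds, with $J\ge I$ large enough that $16\cdot4^{-J}T\le\eta$. Writing $x_t'=\min\{|q_t-u_t|,\tau\}$, we obtain
$$\sum_tx_t'^2\le320L_f(S)+2\eta .$$

*Combination.* The learner $A$ predicts the point $w_t$ of $[\mu_t-\tau,\mu_t+\tau]$ nearest to $q_t$. This point lies between $\mu_t$ and $q_t$, hence in $[0,1]$. We claim that
$$|w_t-u_t|\le x_t+2x_t' .$$
If $|\mu_t-u_t|\le\tau$, then $u_t$ belongs to the interval, so $|w_t-u_t|\le\min\{|q_t-u_t|,2\tau\}$. Otherwise, we have both $|w_t-u_t|\le x_t+\tau$ and $|w_t-u_t|\le\max\{x_t,|q_t-u_t|\}$. This proves the claim.

It follows that
$$L_A(S)\le(1+\sqrt\eta)\sum_tx_t^2+4\Big(1+\frac1{\sqrt\eta}\Big)\sum_tx_t'^2\le cL_f(S)+(1+\sqrt\eta)(\bar\Lambda+\eta)+8(\eta+\sqrt\eta),$$
where $c$ does not depend on $T$. For small $\eta$, the additive term is at most $a$. ∎

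### B.2 Proof of Corollary 4.6

We use $\lfloor T/n\rfloor\ge T/(2n)$ for $n\le T$. In (a) and (b) we take $R_0=2R_T^\star$.

*(a)* An adversary can descend a Littlestone tree, always choosing the label farther from the prediction. This gives $\Lambda_n^0\ge\gamma^2\min\{n,N\}/4$. The stated range of $R$ is therefore empty unless $N\le T$, in which case $R_T^\star\ge\gamma^2N/4$. Lemma 4.5 with $n=N$ gives
$$2\sqrt{R\beta}\ge\gamma^2N/4-2NR/T\ge\gamma^2N/8 .$$

For the upper bound, $N_j=N$ when $2^{-j}\le\gamma$, and $N_j=0$ otherwise. Thus $\sum_j4^{-j}N_j\le\frac43\gamma^2N$. Lemma B.2, with $I=0$ and $J$ large, gives a $(320,\,430\gamma^2N,\,0)$-robust learner. Its additive term is $O(R_T^\star)$, so (4) applies when $C$ is large enough.

*(b)* At a unit vector both labels $0$ and $1$ are possible, so $\Lambda_1^0\ge1/4$. Lemma 4.5 with $n=1$ gives $2\sqrt{R\beta}\ge1/8$.

For the upper bound, use the Widrow–Hoff rule [4]. Start from $w_1=0$ and predict $(1+\langle w_t,z\rangle)/2$, clipped to $[0,1]$. Update by $w_{t+1}=w_t-e_tz_t$, where $e_t=\langle w_t,z_t\rangle-(2u_t-1)$. For a comparator $w$, put $\xi_t=\langle w,z_t\rangle-(2u_t-1)$. Then, for $\varepsilon\in(0,1)$,
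$$\|w_t-w\|^2-\|w_{t+1}-w\|^2\ge e_t^2-2e_t\xi_t\ge(1-\varepsilon)e_t^2-\xi_t^2/\varepsilon .$$
Summing over $t$ shows that the learner is $\big(\frac1{\varepsilon(1-\varepsilon)},\frac1{4(1-\varepsilon)},0\big)$-robust for every horizon. With $\varepsilon=1/2$, inequality (4) gives $\beta_T(R)\le16/R$.

Letting $\varepsilon\downarrow0$ shows that $\bar\Lambda=1/4$ and that the conclusion of Lemma 4.4 holds. The proof of Theorem 4.2 uses Assumption 4.1 only through that lemma, so the limit is $1/64$.

*(c)* The class has sup-norm $\delta$-nets of log-cardinality $O_p(\delta^{-p})$ [11]. The aggregating algorithm over such a net has error $O_p(\delta^{-p}+T\delta^2)$, so we may take $R_0=O_p(T^{p/(p+2)})$. The functions at the leaves of a tree shattered at scale $\delta$ are $\delta$-separated, so $N_j=O_p(2^{jp})$.

Let $J$ be the least integer with $16\cdot4^{-J}T\le R/24$. Lemma B.2 with $I=0$ gives a $(320,a,b)$-robust learner with
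$$bT\le R/24,\qquad a=O_p\big((T/R)^{(p-2)/2}\big).$$
In the stated range, $(T/R)^{p/2}\le R/C_p$. For large $C_p$, inequality (4) therefore applies and gives the upper bound.

For the lower bound, let $l=\lfloor\sqrt{T/(16R)}\rfloor\ge1$ and $n=l^p\le T$. Every assignment of values in $\{0,1/l\}$ to the grid $\{1/l,\dots,1\}^p$ extends to a function in the class. Hence $\Lambda_n^0\ge n/(4l^2)$, and Lemma 4.5 gives
$$2\sqrt{R\beta}\ge\frac n{4l^2}-\frac{2nR}T\ge\frac{l^{p-2}}8 .$$
Since $l=\Theta(\sqrt{T/R})$, this is the claimed bound. ∎

## C Lower Bound

*Proof of Lemma 4.5.* Let $\mathcal O$ attain $(R,\beta)$, and put $k=\lfloor T/n\rfloor$. Given a sequence $S=((z_i,u_i))$ of length at most $n$, form a random sequence $\tilde S$ by presenting each $z_i$ for $k$ consecutive rounds, with independent $\mathrm{Bernoulli}(u_i)$ labels. Define the deterministic learner
$$A(S)=\mathbb E\,\mathcal O(\tilde S).$$

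On the $j$-th presentation of $z_i$, let $e_{i,j}$ be the oracle's prediction minus $u_i$, and let $\Delta_{i,j}$ be the oracle's subsequent sup-norm movement. For $j<k$,
$$e_{i,j}^2-e_{i,j+1}^2\le2e_{i,j}(e_{i,j}-e_{i,j+1})\le2|e_{i,j}|\Delta_{i,j}.$$
Telescoping up to the index $j\le k$ that minimizes $e_{i,j}^2$ gives
$$e_{i,1}^2\le\frac1k\sum_{j=1}^ke_{i,j}^2+2\sum_{j=1}^k|e_{i,j}|\Delta_{i,j}.$$
The signed error of $A$ on example $i$ is $\mathbb Ee_{i,1}$. By the Jensen and Cauchy–Schwarz inequalities,
$$L_A(S)\le\frac Xk+2\sqrt{XY},\qquad X=\mathbb E\sum_{i,j}e_{i,j}^2,\quad Y=\mathbb E\sum_{i,j}\Delta_{i,j}^2 .$$

Now suppose that $S$ is $\rho$-realizable by $f$. Drawing the labels from $\mathrm{Bernoulli}(f(z_i))$ instead gives the first rounds of a valid environment. This changes the law of $\tilde S$ by at most $T\rho$ in total variation, and both sums above take values in $[0,T]$. Measuring errors from $f(z_i)$ instead of $u_i$ changes each squared error by at most $2\rho$. Therefore
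$$X\le R+T^2\rho+2T\rho,\qquad Y\le\beta+T^2\rho .$$
These bounds are uniform over $\rho$-realizable sequences of length at most $n$. Letting $\rho\downarrow0$ with $T$ fixed yields $\bar\Lambda_n\le R/k+2\sqrt{R\beta}$. ∎
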